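\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\title{From $L^p$ to $W^{s,p}$: transfer and classification of approximation rates for deep ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the approximation rate of deep ReLU neural networks for an individual function can depend on the Sobolev norm of the error. First, we show that every network that approximates a function from the unit ball of $W^{n,p}((0,1)^d)$ with $L^p$-error $\eps$ can be converted into a network with $W^{s,p}$-error of order $\eps^{1-s/n}$ for all $0\le s\le 1$. Nothing else is assumed about the given network. Apart from a logarithmic term, its size grows by a factor that is polynomial in $d$ and independent of $\eps$. For mildly regular functions, networks therefore overcome the curse of dimension in $W^{1,p}$ if and only if they do so in $L^p$. Second, we find all functions of $(s,p)$ that are the optimal approximation rate of some $f\in W^{n,\infty}$. They are exactly the infima of families of functions $a-bs+c/p$ with $a\ge nb$ and $0\le c\le db-2$.
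\end{abstract}

\section{Introduction}

Deep neural networks have become a standard tool in scientific computing, and their approximation theory is well developed as long as the error is measured in a Lebesgue norm. For the ReLU activation function, there are bounds for smooth functions \cite{Y17}, for piecewise smooth functions \cite{PV}, and for solutions of high-dimensional partial differential equations \cite{GHJW,HJKN}. Very deep networks reach twice the classical rate \cite{Y18,YZ,LSYZ}, and the optimal error on Sobolev balls is known up to constants \cite{Si,Ya}.

The numerical analysis of differential equations requires Sobolev norms instead. Early estimates of this kind are contained in \cite{SZ,OPS}. G\"uhring, Kutyniok, and Petersen \cite{GKP} proved that $\mathcal O(\eps^{-d/(n-s)}\log(1/\eps))$ weights suffice to approximate the unit ball of $W^{n,p}$ with $W^{s,p}$-error $\eps$. They also proved that $c\,\eps^{-d/(2(n-1))}$ weights are necessary if $s=1$ and $p=\infty$. In that case, the lower bound was attained up to logarithmic factors in \cite{YYX}. Further results concern other activation functions and higher derivatives \cite{GR,HY}, and networks with norm constraints \cite{LY}.

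Each of these works fixes a class of functions and builds networks whose derivatives can be followed through the construction. In this paper, we compare the approximation problems in different norms directly, one function at a time.

\subsection{Motivation: the price of a derivative}

Suppose that a function $f$ is approximated well in $L^p$ by a small network, for a reason that may be unknown to us. There are at least two situations in which one needs to know whether a small network also approximates its derivatives.
\begin{itemize}
\item In \emph{Sobolev training} \cite{Cz}, derivatives are added to the loss function. The question is how much larger the network must then be.
\item Variational solvers such as the \emph{deep Ritz method} \cite{EY} are governed by the best approximation in an energy norm. Many results on the curse of dimension, for example those in \cite{GHJW,HJKN}, control only the $L^p$-error.
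\end{itemize}
The gradient of the given network need not be close to that of $f$, since adding a small and rapidly oscillating sawtooth function costs few weights. The Gagliardo--Nirenberg inequality does not apply, because the error is not smooth. Mollification makes it smooth, but a mollified network is no longer a network.

The closest general result that we know is due to De Ryck and Mishra \cite{DM}. They pass from $L^p$ estimates to estimates for derivatives, under the assumption that higher derivatives of the \emph{approximating networks} are controlled. Grohs and Voigtlaender \cite{GV} relate approximation rates in different $L^p$ norms by means of bounds on weights and depth, in the framework of approximation spaces from \cite{GKNV}. We make neither assumption.

\subsection{Our contribution}

Our first result is a transfer principle (Theorem~\ref{thm:transfer}). Let $f$ belong to the unit ball of $W^{n,p}((0,1)^d)$. Any ReLU network with $M$ weights and $L^p$-error $\eps$ yields a ReLU network with
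\[
\mathcal O\big(M+\log(1/\eps)\big)\text{ weights}\qquad\text{and}\qquad W^{s,p}\text{-error }\mathcal O\big(\eps^{1-s/n}\big),\quad 0\le s\le1,
\]
where the constants are polynomial in $d$. Thus, best approximations by networks obey the Gagliardo--Nirenberg inequality, although individual errors do not. With a smooth activation function such as $\tanh$ in the new network, the same holds for derivatives up to order $n$ (Theorem~\ref{thm:smooth}). Under a mild regularity condition, the curse of dimension is consequently the same phenomenon in $L^p$ and in $W^{1,p}$ (Theorem~\ref{thm:curse}). As a special case of the transfer principle, we close the gap between the bounds of \cite{GKP} for all $s$ and $p$, without logarithmic factors (Theorem~\ref{thm:sharp}).

Our second result describes every way in which the optimal rate $\alpha_f(s,p)$ of a function $f\in W^{n,\infty}$ can depend on the norm (Theorem~\ref{thm:class}). The rate is always concave in $(s,1/p)$, its supporting planes satisfy three linear inequalities, and there is no other restriction. Concavity comes from a procedure that merges two networks, each accurate in one norm, into a network that is accurate in an intermediate norm (Theorem~\ref{thm:interp}).

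The idea behind both results is to evaluate the given network only at the nodes of a randomly shifted grid, so that its derivatives never enter. We use several known devices. Rounding the input and masking the region where rounding fails appears in \cite{Y18,YYX}, with a number of grids exponential in $d$. We use $d+1$ grids, as in the coverings behind Kolmogorov's superposition theorem \cite{Os}. Randomly shifted interpolation nodes come from information-based complexity \cite{He}. The multiplication networks go back to \cite{Y17,SZ,GKP,LSYZ}, and the counting argument for lower bounds follows \cite{Y17,Si}. Prescribing a concave function by a lacunary series is familiar from multifractal analysis \cite{Ja}.

\subsection{Outline}

Sections~\ref{sec:nn} and~\ref{sec:sob} introduce networks and Sobolev spaces. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. Appendix~\ref{app:Q} constructs a randomized quasi-interpolant. Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs of the upper and lower bounds, and Appendices~\ref{app:interp} and~\ref{app:class} establish the classification.

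\subsection{Notation}

We write $\Omega:=(0,1)^d$ and use the usual multiindex notation. A \emph{box} is a product of bounded open intervals, and $|U|$ is the Lebesgue measure of $U$. For $t\in\R$ and $h\ge0$ we set
\[
\varrho(t):=\max\{0,t\},\qquad \tau(t):=\dist(t,2\Z),\qquad \clip_h(t):=\max\{-h,\min\{h,t\}\}.
\]
Constants $C,c>0$ may change from line to line. Sums of $p$-th powers are read as maxima if $p=\infty$.

\section{Neural networks}\label{sec:nn}

We use the networks of \cite{GKP}, in which a layer may access all earlier layers.

\begin{definition}
A \emph{neural network} with input dimension $N_0$ and $L=L(\Phi)$ layers is a sequence $\Phi=((A_1,b_1),\dots,(A_L,b_L))$ with $A_l\in\R^{N_l\times(N_0+\dots+N_{l-1})}$ and $b_l\in\R^{N_l}$. Its \emph{realization} with activation function $\sigma$ is the map $R_\sigma(\Phi):x_0\mapsto x_L$, where
\[
x_l:=\sigma\big(A_l(x_0,\dots,x_{l-1})+b_l\big)\quad(1\le l<L),\qquad x_L:=A_L(x_0,\dots,x_{L-1})+b_L
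\]
and $\sigma$ acts componentwise. The \emph{number of weights} $M(\Phi)$ is the number of nonzero entries of all $A_l$ and $b_l$. An \emph{architecture} prescribes the numbers $N_l$ and the entries that may be nonzero.
\end{definition}

Unless stated otherwise, the activation function is the ReLU $\varrho$, and we write $R(\Phi):=R_\varrho(\Phi)$. This function is Lipschitz continuous. The weights are arbitrary real numbers.

\begin{remark}\label{rem:calc}
We use two rules without further comment. First, finitely many networks that are wired into an acyclic diagram can be merged into one network, by storing each intermediate output $y$ as $\varrho(y)-\varrho(-y)$. The number of weights is at most four times the total number, and depths add along paths. Second, precomposition with $x\mapsto Dx+v$, where $D$ is diagonal, at most doubles the number of weights.
\end{remark}

\section{Sobolev spaces}\label{sec:sob}

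\begin{definition}
For a box $U\subset\R^d$, $1\le p\le\infty$, $k\in\N_0$, and $0<s<1$, let
\[
|g|_{k,p,U}^p:=\sum_{|\gamma|=k}\|D^\gamma g\|_{L^p(U)}^p,\qquad
|g|_{s,p,U}^p:=\int_U\int_U\frac{|g(x)-g(z)|^p}{|x-z|^{d+sp}}\,dx\,dz ,
\]
where $|g|_{s,\infty,U}$ is the $s$-H\"older seminorm. We omit $U$ if $U=\Omega$. The norms of $W^{k,p}(\Omega)$ and $W^{s,p}(\Omega)$ are given by $\|g\|_{k,p}^p:=\sum_{l\le k}|g|_{l,p}^p$ and $\|g\|_{s,p}^p:=\|g\|_p^p+|g|_{s,p}^p$, with $\|g\|_p:=\|g\|_{L^p(\Omega)}$. The closed unit ball of $W^{n,p}(\Omega)$ is denoted by $\F_{n,d,p}$.
\end{definition}

We need the standard interpolation inequality with its dependence on $d$.

\begin{lemma}\label{lem:interp}
For $0\le s\le 1$ there is a constant $c_s$, independent of $d$ and $p$, such that $\|g\|_{s,p}\le c_s d\,\|g\|_p^{1-s}\|g\|_{1,p}^s$ for all $g\in W^{1,p}(\Omega)$.
\end{lemma}

\begin{proof}
Let $0<s<1$, $A:=2\|g\|_p$, and $B:=d\|g\|_{1,p}$. Since $\Omega$ is convex, the $L^p$ norm of $g(\cdot+z)-g$ on $\Omega\cap(\Omega-z)$ is at most $\min\{A,|z|B\}$. This settles the case $p=\infty$. For $p<\infty$, use polar coordinates and
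\[
\int_0^\infty\min\{A,rB\}^p\,r^{-1-sp}\,dr=\frac{A^{(1-s)p}B^{sp}}{ps(1-s)},
\]
and recall that the area of the unit sphere is bounded uniformly in $d$.
\end{proof}

The only approximation theorem for networks that we quote is the following one; see also \cite{Ya}.

\begin{theorem}[{Siegel \cite[Theorem 1]{Si}}]\label{thm:siegel}
Let $r\in(0,1)\cup\N$ and $1\le p,q\le\infty$ with $r>d(1/q-1/p)$. There is a constant $C=C(d,r,p,q)$ such that for all $g\in W^{r,q}(\Omega)$ and $K\in\N$, some ReLU network without skip connections, with $K$ hidden layers of width $25d+31$, approximates $g$ with $L^p$-error at most $CK^{-2r/d}\|g\|_{r,q}$.
\end{theorem}

These networks have $\mathcal O(K)$ weights for fixed $d$.

\section{Approximations of individual functions in Sobolev type norms}\label{sec:main}

\subsection{Upper complexity bounds}

We begin with the transfer principle. The parameter $w$ allows one to trade weights for layers; $w=2$ gives the bound stated in the introduction.

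\begin{theorem}\label{thm:transfer}
Let $n\in\N_{\ge2}$. Then there is a constant $C=C(n)$ with the following property:

Let $d\in\N$, $1\le p\le\infty$, $\eps\in(0,1/2)$, $w\in\N_{\ge2}$, and $\ell:=\lceil\log_w(1/\eps)\rceil$. If $f\in\F_{n,d,p}$ and $\Phi$ is a network with $\|f-R(\Phi)\|_p\le\eps$, then there is a network $\Psi$ such that
\[
\|f-R(\Psi)\|_{s,p}\le c_s(2d)^C\eps^{1-s/n}\qquad\text{for all }0\le s\le1
\]
and
\begin{enumerate}[(i)]
\item $L(\Psi)\le L(\Phi)+C(1+d/p)\,\ell$;
\item $M(\Psi)\le(2d)^C\big(M(\Phi)+w\ell\big)$.
\end{enumerate}
If $\Phi$ has a fixed architecture, then so does $\Psi$, and (i) and (ii) hold for these architectures.
\end{theorem}

Higher derivatives require a smoother activation function. We call $\sigma\in C^\infty(\R)$ \emph{admissible} if $\sigma'$ or $\sigma''$ is a Schwartz function with nonzero integral. Examples are $\tanh$, the logistic function, softplus, GELU, and SiLU.

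\begin{theorem}\label{thm:smooth}
Let $\sigma$ be admissible, and let $n,d,p,\eps,f$ and the ReLU network $\Phi$ be as in Theorem~\ref{thm:transfer}. Then, for a constant $C=C(n)$, there is a network $\Psi$ such that
\[
\|f-R_\sigma(\Psi)\|_{l,p}\le(2d)^C\eps^{1-l/n}\qquad\text{for }l=0,\dots,n,
\]
with $L(\Psi)\le C(L(\Phi)+\log_2(1/\eps))$ and $M(\Psi)\le(2d)^C(M(\Phi)+\log_2(1/\eps))$.
\end{theorem}

Next, consider a sequence of functions $f_d\in W^{1,p}((0,1)^d)$, $d\in\N$. We call it \emph{tractable} in a given norm if there is $\kappa>0$ such that, for all $d$ and all $\eps\in(0,1/2)$, a ReLU network with at most $(d/\eps)^\kappa$ weights approximates $f_d$ with error at most $\eps$. We call it \emph{regular} if there is $\kappa>0$ such that, for all such $d$ and $\eps$, some function $g$ satisfies
\[
\|f_d-g\|_{1,p}\le\eps\qquad\text{and}\qquad\|g\|_{2,p}\le(d/\eps)^\kappa .
\]

\begin{theorem}\label{thm:curse}
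Let $1\le p\le\infty$. A regular sequence is tractable in $W^{1,p}$ if and only if it is tractable in $L^p$. Regularity cannot be replaced by boundedness of $\|f_d\|_{1,\infty}$.
\end{theorem}

A sequence is regular if $\|f_d\|_{2,p}$ grows polynomially. For $p<\infty$, convex functions with polynomially bounded values and slopes are regular as well (Remark~\ref{rem:convex}).

\subsection{Lower complexity bounds}

From now on $d$ is fixed. The error of best approximation with $M$ weights is
\[
E_M(f)_{s,p}:=\inf\{\|f-R(\Phi)\|_{s,p}:M(\Phi)\le M\}.
\]
Applied to Theorem~\ref{thm:siegel}, the transfer principle gives the optimal order in the setting of \cite{GKP}.

\begin{theorem}\label{thm:sharp}
Let $d\in\N$, $n\in\N_{\ge2}$, $1\le p\le\infty$, and $0\le s\le1$. Then there are constants $c,C>0$ such that
\[
cM^{-2(n-s)/d}\le\sup_{f\in\F_{n,d,p}}E_M(f)_{s,p}\le CM^{-2(n-s)/d}\qquad\text{for all }M\in\N.
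\]
The upper bound is achieved with an architecture that does not depend on $f$.
\end{theorem}

\subsection{Classification of approximation rates}

At the cost of logarithmic factors, one can interpolate between any two norms of the scale.

\begin{theorem}\label{thm:interp}
Let $d\in\N$, $n\in\N_{\ge2}$, $s_0,s_1\in[0,1]\cup\{n\}$, $p_0,p_1\in[1,\infty]$, and $0<\lambda<1$. Set
\[
s:=(1-\lambda)s_0+\lambda s_1,\qquad \frac1p:=\frac{1-\lambda}{p_0}+\frac{\lambda}{p_1},
\]
and assume that $s\le1$. Then there is a constant $C$ with the following property:

Let $f\in\F_{n,d,\infty}$ and, for $i=0,1$, let $\Phi_i$ be a network with $\|f-R(\Phi_i)\|_{s_i,p_i}\le\eps_i$, where $0<\eps_i\le1$. Put $\eps:=\eps_0^{1-\lambda}\eps_1^\lambda$ and $J:=\lceil\log_2(2/\eps)\rceil$. Then there is a network $\Psi$ with
\[
\|f-R(\Psi)\|_{s,p}\le CJ\eps\qquad\text{and}\qquad M(\Psi)\le CJ\big(M(\Phi_0)+M(\Phi_1)+J\big).
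\]
\end{theorem}

If $s_i=n$, then the theorem is used with $R(\Phi_i)=0$. We define the \emph{rate function} of $f$ by
\[
\alpha_f(s,p):=\sup\big\{\alpha\ge0:E_M(f)_{s,p}=\mathcal O(M^{-\alpha})\text{ as }M\to\infty\big\}.
\]

\begin{theorem}\label{thm:class}
Let $d\in\N$ and $n\in\N_{\ge2}$. A function $\alpha:[0,1]\times[1,\infty]\to[0,\infty]$ is the rate function of some $f\in W^{n,\infty}(\Omega)$ if and only if there is a set
\[
\mathcal T\subset\mathcal K:=\{(a,b,c)\in\R^3:\ a\ge nb,\ \ 0\le c\le db-2\}
\]
such that, with $\inf\varnothing:=\infty$,
\[
\alpha(s,p)=\inf_{(a,b,c)\in\mathcal T}\Big(a-bs+\frac cp\Big)\qquad\text{for all }0\le s\le1,\ 1\le p\le\infty .
\]
\end{theorem}

A triple $(a,b,c)$ describes a feature of $f$ that networks with much fewer than $M$ weights cannot capture. It consists of bumps of height $M^{-a}$ and width $M^{-b}$ that fill a volume $M^{-c}$. The condition $a\ge nb$ expresses the smoothness of $f$. The condition $c\le db-2$ says that there are at least $M^2$ bumps, which is about the number of signs that $M$ weights can store.

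\begin{remark}
Fix $p$, and let $\alpha_0$ and $\alpha_1$ be the rates of a function $f\in W^{n,\infty}(\Omega)$ in $L^p$ and in $W^{1,p}$. By Theorem~\ref{thm:class}, either both are infinite, or both are finite and
\[
\Big(1-\frac1n\Big)\alpha_0\le\alpha_1\le\alpha_0-\frac2d .
\]
Every such pair occurs, with $\mathcal T=\{(\alpha_0,\alpha_0-\alpha_1,0)\}$. The triples $(\alpha_0,\alpha_0/n,0)$ show that the exponent $1-s/n$ in Theorem~\ref{thm:transfer} is optimal at every possible rate $\alpha_0$.
\end{remark}

\section{Discussion and future work}\label{sec:disc}

\begin{itemize}
\item \emph{Practical relevance.} The conversion in Theorem~\ref{thm:transfer} needs no values of $f$. It uses $(d+1)\binom{d+n-1}{n-1}$ copies of $\Phi$ and one random vector, and it succeeds with probability at least $1/2$. It does not show that training finds such networks.

\item \emph{Curse of dimension.} For regular sequences, any proof of tractability in $L^p((0,1)^d)$ now gives tractability in $W^{1,p}$, whatever its method. We did not optimize the powers of $d$.

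\item \emph{The power of depth.} Suppose that networks of a fixed depth achieve the rate $\alpha$ in $L^p$ for some $f\in W^{n,p}(\Omega)$. The choice $w=M$ in Theorem~\ref{thm:transfer} shows that a bounded number of additional layers gives the rate $(1-s/n)\alpha$ in $W^{s,p}$. We do not know how many additional layers are necessary.

\item \emph{Limitations.} Theorem~\ref{thm:class} concerns exponents only, and we do not know whether the logarithmic factors in Theorem~\ref{thm:interp} can be removed. The number $2$ in Theorems~\ref{thm:sharp} and~\ref{thm:class} relies, through Theorem~\ref{thm:siegel}, on weights of very high precision. Theorems~\ref{thm:transfer}, \ref{thm:smooth}, and~\ref{thm:interp} do not use that result.
\end{itemize}

\appendix

\section{A randomized quasi-interpolant}\label{app:Q}

Fix $n\in\N_{\ge2}$ and $d,N\in\N$. In Appendices~\ref{app:Q} and~\ref{app:upper}, $X\lesssim X'$ means that $X\le(2d)^CX'$ with $C=C(n)$. The number of multiindices of order at most $n$ is at most $(d+1)^n\lesssim1$.

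\subsection{Partition of unity}

Let $\theta:=1/(4d)$, $\eta:=1/(16d^2)$, and $\theta_j:=4j\eta\in[0,\theta]$ for $j=0,\dots,d$. Define $m_j:\Omega\to\{0,\dots,N-1\}^d$ by
\[
m_j(x)_i:=\max\{0,\lfloor Nx_i-\theta_j\rfloor\},
\]
and let $U_{j,m}$ be the interior of $\{m_j=m\}$. For fixed $j$, these boxes partition $\Omega$ up to a null set, and
\begin{equation}\label{eq:box}
\frac{m+(\theta,1)^d}{N}\subset U_{j,m}\subset\frac{m+(0,1+\theta)^d}{N},\qquad |U_{j,m}|\le2N^{-d}.
\end{equation}
The map $m_j$ is locally constant on the open set
\[
G_j:=\{x\in\Omega:\dist(Nx_i-\theta_j,\Z)>\eta\text{ for all }i\}.
\]

We use one of two nondecreasing functions $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. The default choice is $S(t):=\varrho(t)-\varrho(t-1)$, for which we set $\bar l:=1$. In the proof of Theorem~\ref{thm:smooth}, $S\in C^n(\R)$ is the primitive of the normalized B-spline of degree $n$ with equidistant knots and support $[0,1]$, and $\bar l:=n$. Define
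\begin{gather*}
\beta_j(t):=S\Big(2-\frac{\dist(t-\theta_j,\Z)}{\eta}\Big),\qquad
\chi_j(x):=S\Big(1-\sum_{i=1}^d\beta_j(Nx_i)\Big),\\
\phi_j:=S(\chi_0+\dots+\chi_j)-S(\chi_0+\dots+\chi_{j-1}).
\end{gather*}

\begin{lemma}\label{lem:pou}
We have $0\le\phi_j\le1$, $\sum_{j=0}^d\phi_j=1$, and $\phi_j=0$ on $\Omega\setminus G_j$. Moreover, $|\phi_j|_{l,\infty}\lesssim N^l$ for $0\le l\le\bar l$.
\end{lemma}

\begin{proof}
The function $\beta_j$ vanishes outside $\theta_j+\Z+(-2\eta,2\eta)$. These $d+1$ sets are disjoint, because $4(d+1)\eta\le1$. For each $x$, one of them therefore contains none of the $d$ numbers $Nx_i$, and the corresponding $\chi_j(x)$ equals $1$. Hence $\sum_j\phi_j=S(\sum_j\chi_j)=1$, and $\phi_j\ge0$ by monotonicity.

If $x\notin G_j$, then $\beta_j(Nx_i)=1$ for some $i$, so that $\chi_j(x)=\phi_j(x)=0$. Finally, $\beta_j$ is constant near the kinks of the distance function. Thus $|\beta_j^{(l)}|\lesssim1$ for $l\le\bar l$, and the chain rule gives the last claim.
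\end{proof}

\subsection{Local polynomials}

The following version of the Bramble--Hilbert lemma has polynomial constants.

\begin{lemma}\label{lem:BH}
Let $U$ be a box with sides at most $h$, let $k\in\{0,\dots,n\}$, and let $g\in W^{k,p}(U)$. Then there is a polynomial $\pi$ of degree less than $k$, with $\pi=0$ if $k=0$, such that $|g-\pi|_{l,p,U}\lesssim h^{k-l}|g|_{k,p,U}$ for $l=0,\dots,k$.
\end{lemma}

\begin{proof}
If $v$ has mean zero on $U$, then averaging one coordinate at a time and using the one-dimensional Poincar\'e inequality gives $\|v\|_{L^p(U)}\le h\sum_i\|\partial_iv\|_{L^p(U)}$. Choose $\pi$ such that $D^\gamma(g-\pi)$ has mean zero for all $|\gamma|<k$, and iterate this inequality.
\end{proof}

Let $y$ be uniformly distributed on $(\theta,1-\theta)^d$, a set of measure at least $1/2$, and let $\EE$ denote the expectation over $y$. With $\mathcal I:=\{\kappa\in\N_0^d:|\kappa|<n\}$, we define the nodes
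\[
x_{m,\kappa}:=\frac{m+y+\theta\kappa/n}{N},\qquad m\in\{0,\dots,N-1\}^d,\ \kappa\in\mathcal I.
\]
By \eqref{eq:box},
\begin{equation}\label{eq:density}
x_{m,\kappa}\in U_{j,m}\text{ for every }j,\quad\text{and }x_{m,\kappa}\text{ has a density bounded by }2N^d.
\end{equation}
In particular, the values of an $L^p$ function at the nodes are almost surely independent of its representative. Newton's formula
\[
P_mg(x):=\sum_{\gamma\in\mathcal I}\Big(\sum_{\kappa\le\gamma}(-1)^{|\gamma-\kappa|}\binom\gamma\kappa g(x_{m,\kappa})\Big)\prod_{i=1}^d\binom{n(Nx_i-m_i-y_i)/\theta}{\gamma_i}
\]
defines a linear operator that reproduces polynomials of degree less than $n$. Each product consists of fewer than $n$ affine factors. Expanding them gives
\begin{equation}\label{eq:P}
P_mg(x)=\sum_{\gamma,\kappa\in\mathcal I}a_{\gamma\kappa}\,g(x_{m,\kappa})\,(Nx-m)^\gamma,\qquad|a_{\gamma\kappa}|\lesssim1,
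\end{equation}
where $a_{\gamma\kappa}$ depends on $y$, but not on $m$ or $N$. The quasi-interpolant is
\[
Qg(x):=\sum_{j=0}^d\phi_j(x)\,P_{m_j(x)}g(x).
\]
Since $\phi_j$ vanishes near the discontinuities of $m_j$, we have $Qg\in W^{\bar l,\infty}(\Omega)$.

\begin{proposition}\label{prop:Q}
Let $1\le p\le\infty$ and $l\in\{0,\dots,\bar l\}$.
\begin{enumerate}[(i)]
\item If $g\in L^p(\Omega)$, then $\EE|Qg|_{l,p}\lesssim N^l\|g\|_p$ and $\EE\max_{m,\kappa}|g(x_{m,\kappa})|\lesssim N^{d/p}\|g\|_p$.
\item If $k\in\{l,\dots,n\}$ and $g\in W^{k,p}(\Omega)$, then $\EE|g-Qg|_{l,p}\lesssim N^{l-k}|g|_{k,p}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $j$ and functions $v_m\in L^p(U_{j,m})$, and let $B^p:=\sum_m\|v_m\|_{L^p(U_{j,m})}^p$. By \eqref{eq:density} and Jensen's inequality,
\[
\EE\Big(\sum_m\max_\kappa|v_m(x_{m,\kappa})|^p\Big)^{1/p}\lesssim N^{d/p}B;
\]
for $p=\infty$ the bound holds almost surely. By \eqref{eq:box} and \eqref{eq:P}, we have $|P_mv_m|_{l',p,U_{j,m}}\lesssim N^{l'-d/p}\max_\kappa|v_m(x_{m,\kappa})|$. Therefore,
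\begin{equation}\label{eq:stab}
\EE\Big(\sum_m|P_mv_m|_{l',p,U_{j,m}}^p\Big)^{1/p}\lesssim N^{l'}B\qquad\text{for }0\le l'\le l.
\end{equation}
For (i), take $v_m=g$, apply the product rule with Lemma~\ref{lem:pou}, and sum over $j$.

For (ii), take $v_m=g-\pi_m$, where $\pi_m$ is given by Lemma~\ref{lem:BH} on $U_{j,m}$. Then $B\lesssim N^{-k}|g|_{k,p}$ and $g-P_mg=v_m-P_mv_m$. Lemma~\ref{lem:BH} and \eqref{eq:stab} yield
\[
\EE\Big(\sum_m|g-P_mg|_{l',p,U_{j,m}}^p\Big)^{1/p}\lesssim N^{l'-k}|g|_{k,p}\qquad\text{for }0\le l'\le l.
\]
It remains to apply the product rule to $g-Qg=\sum_j\phi_j\,(g-P_{m_j}g)$.
\end{proof}

\section{Upper bounds for approximations}\label{app:upper}

We first recall the sawtooth and multiplication networks in the form that we need.

\begin{lemma}\label{lem:mult}
Let $w,r\in\N_{\ge2}$ and $k\in\N$.
\begin{enumerate}[(i)]
\item On $[-w^k,w^k]$, the function $\tau$ is realized by a network with $Ck$ layers and $Cwk$ weights.
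\item There is a network with $C_rk$ layers and $C_rwk$ weights whose realization $\Pi_r:\R^r\to\R$ has the following property. Let $G\subset\Omega$ be open, let $D\ge1$, and let $u_1,\dots,u_r$ be Lipschitz functions on $\Omega$. Assume that $u_1\cdots u_r=0$ on $\Omega\setminus G$, and that $|u_i|\le1$ and $|\nabla u_i|\le D$ almost everywhere on $G$. Then
\[
\|\Pi_r(u_1,\dots,u_r)-u_1\cdots u_r\|_{1,\infty}\le C_rDw^{-k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\tau(t)\in\pm t+2\Z$, we have $\tau(w\tau(t))=\tau(wt)$. Thus $\tau(t)$ is obtained from $|t|/w^k$ by applying $k$ times the map $z\mapsto\tau(wz)$, which has $w$ affine pieces on $[0,1]$.

(ii) The function $q:=\tau(1-\tau)$ is even, $1$-periodic, and $1$-Lipschitz. On $[0,1]$, the function $H(t):=q(t)-w^{-2}q(wt)$ has $w$ affine pieces, because the quadratic terms cancel. For $|t|\le1$, the sum in
\[
\mathrm{sq}(t):=|t|-\sum_{i=0}^{k-1}w^{-2i}H\big(\tau(w^i|t|)\big)=t^2+w^{-2k}q(w^kt)
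\]
telescopes. This is a piecewise affine interpolant of $t^2$, so it takes values in $[0,1]$. As in (i), it is realized with $Ck$ layers and $Cwk$ weights by a network that depends only on $|t|$, and we use this network to define $\mathrm{sq}$ on all of $\R$. Put
\[
\Pi_2(t_1,t_2):=\mathrm{sq}\Big(\frac{t_1+t_2}2\Big)-\mathrm{sq}\Big(\frac{t_1-t_2}2\Big),\qquad\Pi_r(t):=\Pi_2\big(t_1,\Pi_{r-1}(t_2,\dots,t_r)\big).
\]
By induction, $\Pi_r$ vanishes at every $t\in\R^r$ with a zero coordinate and maps $[-1,1]^r$ into $[-1,1]$. On this cube, $\Pi_r(t)-t_1\cdots t_r$ is bounded by $C_rw^{-k}$ and is $C_rw^{-k}$-Lipschitz. This gives the claimed bound on $G$. On $\Omega\setminus G$ the error, which is a Lipschitz function, vanishes. Hence its gradient vanishes almost everywhere on that set.
\end{proof}

No bound on the factors is required outside $G$. This is what allows us to use an arbitrary network $\Phi$ in the next proposition.

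\begin{proposition}\label{prop:three}
Let $N,w\in\N_{\ge2}$, $\ell:=\lceil\log_wN\rceil$, and $1\le p\le\infty$. Let $\Phi$ be a network with $R(\Phi)=g_0+g_1+g_n$ on $\Omega$, where $g_k\in W^{k,p}(\Omega)$, and set
\[
K:=\|g_0\|_p+N^{-1}\|g_1\|_{1,p}+N^{-n}\|g_n\|_{n,p}.
\]
Then there is a network $\Psi$ with $L(\Psi)\le L(\Phi)+C(n)(1+d/p)\ell$ and $M(\Psi)\lesssim M(\Phi)+w\ell$ such that
\[
\|R(\Psi)-g_1-g_n\|_{l,p}\lesssim N^lK\qquad\text{for }l=0,1.
\]
\end{proposition}

For $g_n=0$, this says that the $K$-functional of a network with respect to $(L^p,W^{1,p})$ is almost attained by networks of comparable size. It is an analogue of $K$-closedness in the sense of \cite{Pi}.

\begin{proof}
Let $u:=R(\Phi)$. We may assume that $\|u\|_p>0$.

\textbf{Step 1 (Choice of the nodes):} We have $Qu-g_1-g_n=Qg_0+(Qg_1-g_1)+(Qg_n-g_n)$. By Proposition~\ref{prop:Q} and Markov's inequality, with probability at least $1/2$,
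\begin{equation}\label{eq:goody}
\|Qu-g_1-g_n\|_{l,p}\lesssim N^lK\quad(l=0,1)\qquad\text{and}\qquad\max_{m,\kappa}|u(x_{m,\kappa})|\lesssim N^{d/p}\|u\|_p .
\end{equation}
We fix such a $y$.

\textbf{Step 2 (Exact realization of the factors):} We use the identities
\begin{equation}\label{eq:floor}
\dist(t,\Z)=\frac{\tau(2t)}2,\qquad
\lfloor t\rfloor=t-\Big|\tau(t)-\frac12+\frac{\tau(t+\eta/2)-\tau(t)}{\eta}\Big|\quad\text{if }\dist(t,\Z)>\eta .
\end{equation}
For the second one, note that the last fraction is $1/2$ if $\lfloor t\rfloor$ is even and $-1/2$ if it is odd. We need $\tau$ only on $[-2N,2N]$. By Lemma~\ref{lem:mult}(i), a network with $C\ell$ layers and $\lesssim w\ell$ weights therefore realizes all $\phi_j$ on $\Omega$, together with maps $\tilde m_j$ that agree with $m_j$ on $G_j$. With $(d+1)|\mathcal I|$ parallel copies of $\Phi$, we then realize
\[
c_{j,\gamma}(x):=\sum_{\kappa\in\mathcal I}a_{\gamma\kappa}\,u\Big(\frac{\tilde m_j(x)+y+\theta\kappa/n}{N}\Big).
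\]
Since $\phi_j$ vanishes outside $G_j$, Equation~\eqref{eq:P} gives
\begin{equation}\label{eq:Qu}
Qu(x)=\sum_{j=0}^d\sum_{\gamma\in\mathcal I}\phi_j(x)\,c_{j,\gamma}(x)\,\big(Nx-\tilde m_j(x)\big)^\gamma\qquad\text{for all }x\in\Omega .
\end{equation}

\textbf{Step 3 (Approximate multiplication):} On $G_j$, the function $c_{j,\gamma}$ is locally constant, and by \eqref{eq:goody} it is bounded by a number $0<B\lesssim N^{d/p}\|u\|_p$. Each term of \eqref{eq:Qu} is $2^{|\gamma|}B$ times a product of at most $n+1$ factors of the form $\phi_j$, $c_{j,\gamma}/B$, and $(Nx-\tilde m_j)_i/2$. These satisfy the assumptions of Lemma~\ref{lem:mult}(ii) with $G=G_j$ and $D\lesssim N$. We apply that lemma with $k:=\lceil n+1+d/p\rceil\ell$ and add the terms. The resulting network $\Psi$ has the stated size, and
\[
\|R(\Psi)-Qu\|_{1,\infty}\lesssim BNw^{-k}\lesssim N^{-n}\|u\|_p\le K .
\]
Together with \eqref{eq:goody}, this proves the claim.
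\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Apply Proposition~\ref{prop:three} with $N:=\lceil\eps^{-1/n}\rceil\le\eps^{-2}$, $g_0:=R(\Phi)-f$, $g_1:=0$, and $g_n:=f$. Then $K\le2\eps$, which gives the cases $s=0,1$. The other cases follow from Lemma~\ref{lem:interp}. The wiring around the copies of $\Phi$ depends only on $n,d,p,N,w$, which proves the statement on architectures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
By a \emph{circuit} we mean a network in which each neuron uses one of the activation functions $t$, $t^2$, and $\varrho(t)^{n+1}$. Products of two numbers and the spline $S$ are realized exactly by circuits whose size depends only on $n$.

\textbf{Step 1 (Circuits are limits of $\sigma$-networks):} All limits in this step are taken in $C^n$ on compact sets, a topology in which composition is continuous. If $\sigma'(t_0)\ne0$ and $\sigma''(t_1)\ne0$, then, as $h\to0$,
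\[
\frac{\sigma(t_0+ht)-\sigma(t_0)}{h\sigma'(t_0)}\to t,\qquad
\frac{\sigma(t_1+ht)-2\sigma(t_1)+\sigma(t_1-ht)}{h^2\sigma''(t_1)}\to t^2,
\]
and $(\sigma(t+h)-\sigma(t))/h\to\sigma'(t)$. By admissibility, an affine function $\vartheta$ of $\sigma$ or of $\sigma'$ has limits $0$ at $-\infty$ and $1$ at $+\infty$, and $\vartheta'$ is a Schwartz function. Then $v(t):=t^{n+1}\vartheta(t)-\varrho(t)^{n+1}$ has bounded continuous derivatives up to order $n$. Hence
\[
t^{n+1}\vartheta(t/h)-\varrho(t)^{n+1}=h^{n+1}v(t/h)\to0\qquad\text{as }h\downarrow0.
\]
Thus, all three activation functions are limits of $\sigma$-networks of size at most $C(n)$, which can be taken with at least one hidden layer and without skip connections. We substitute them for the neurons and merge adjacent affine maps. This shows that a circuit with $M$ weights and $L$ layers is a limit of $\sigma$-networks with $CM$ weights and $CL$ layers.

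\textbf{Step 2 (An exact circuit):} Let $N:=\lceil\eps^{-1/n}\rceil$ and $u:=R(\Phi)$, and define $Q$ with the spline $S$. By Proposition~\ref{prop:Q}, applied to $f-Qu=(f-Qf)+Q(f-u)$, we can fix $y$ such that $\|f-Qu\|_{l,p}\lesssim\eps^{1-l/n}$ for $l=0,\dots,n$.

For $\delta>0$ let $\varrho_\delta(t):=tS(t/\delta)$. This function agrees with $\varrho$ outside $(0,\delta)$ and converges uniformly to $\varrho$. Hence $u_\delta:=R_{\varrho_\delta}(\Phi)\to u$ pointwise. Since $Q$ uses finitely many values, $Qu_\delta\to Qu$ in $W^{n,\infty}(\Omega)$.

In Lemma~\ref{lem:mult}(i) with $w=2$, the value $\tau(t)$ is obtained from $|t|/2^k$ by iterating $z\mapsto1-|2z-1|$. If $t\notin\Z$, then no argument of an absolute value vanishes. Replace each $|z|$ by $\varrho_\delta(z)+\varrho_\delta(-z)$. The resulting function $\tau_\delta$ converges uniformly to $\tau$ on $[-2N,2N]$. For small $\delta$, it equals $\tau$ at all points of this interval with distance at least $\eta/2$ from $\Z$.

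We now replace $\tau$ by $\tau_\delta$ and $\varrho$ by $\varrho_\delta$ in \eqref{eq:floor} and in the definition of $m_j$. For small $\delta$, this does not change $\tilde m_j$ on $G_j$, since there the absolute value in \eqref{eq:floor} exceeds $\eta$ and $\varrho$ is applied to an integer. It does not change $\beta_j$ either: where $\tau_\delta\ne\tau$, the argument of $S$ is larger than $3/2$ or smaller than $-1$, and it is perturbed only slightly. Consequently, \eqref{eq:Qu} expresses $Qu_\delta$ exactly by a circuit with $\lesssim M(\Phi)+\log_2N$ weights and at most $C(L(\Phi)+\log_2N)$ layers. We choose $\delta$ small and apply Step~1.
\end{proof}

\begin{proof}[Proof of the equivalence in Theorem~\ref{thm:curse}]
One implication is trivial. Let $(f_d)$ be regular and tractable in $L^p$. Given $d$ and $\eps$, take $g$ from the definition of regularity, let $N:=\lceil(d/\eps)^\kappa/\eps\rceil$, and choose $\Phi$ of polynomial size with $\|f_d-R(\Phi)\|_p\le\eps/N$. Apply Proposition~\ref{prop:three} with $n=w=2$ to
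\[
R(\Phi)=(R(\Phi)-f_d)+(f_d-g)+g .
\]
Here $NK\le3\eps$. We obtain a network of size polynomial in $d/\eps$ with $W^{1,p}$-error at most $(2d)^C\eps$. It remains to replace $\eps$ by $(2d)^{-C}\eps$.
\end{proof}

\begin{remark}\label{rem:convex}
Let $p<\infty$, and let $f$ be convex on $(-1,2)^d$ with values and partial derivatives bounded by $B$. Let $g$ be the convolution of $f$ with a tensor product mollifier supported in $(-h,h)^d$, where $h\le1/(2d)$. Then $\|g\|_{2,\infty}\le CB/h$. The measure $\partial_i^2f$ has mass at most $2B(1+2h)^{d-1}\le6B$ on $(-h,1+h)^d$, and $2|\partial_i\partial_jf|\le\partial_i^2f+\partial_j^2f$. Hence $\|\partial_i(f-g)\|_1\le6Bdh$, and so $\|\partial_i(f-g)\|_p\le6B(dh)^{1/p}$. Also $\|f-g\|_p\le Bdh$. A sequence of such functions is therefore regular if $B$ is polynomial in $d$.
\end{remark}

\section{Lower bounds for approximations}\label{app:lower}

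From here on, constants may depend on $d$ in an arbitrary way.

\begin{lemma}\label{lem:signs}
There is $c_0=c_0(d)>0$ such that for every $k\in\N$ there are signs $\xi_m\in\{\pm1\}$, $m\in\{0,\dots,k-1\}^d$, with the following property. If $M(\Phi)\le c_0k^{d/2}$, then $\xi_mR(\Phi)(m)\le0$ for at least $k^d/8$ indices $m$.
\end{lemma}

\begin{proof}
Let $K:=k^d$ and $M:=\lfloor c_0\sqrt K\rfloor$. If $M=0$, then $R(\Phi)=0$ and there is nothing to show. Otherwise, at most $M$ hidden neurons have a nonzero outgoing weight. After deleting the others, the connections of $\Phi$ form one of at most $(d+M+2)^{2M}\le2^{CM^2}$ acyclic graphs.

By \cite[Theorem~8.4]{AB}, a class of binary functions that has $P$ real parameters and is evaluated with $t$ arithmetic operations and comparisons has VC-dimension at most $4P(t+2)$. For each graph, the indicator functions of the sets $\{R(\Phi)>0\}$ thus have VC-dimension at most $D:=CM^2$, and $D\le K$ if $c_0$ is small. By Sauer's lemma, they produce at most $(eK/D)^D$ patterns on the $K$ points $m$. For small $c_0$, the total number of patterns is therefore at most $2^{K/4}$.

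A Hamming ball of radius $K/8$ has at most $2^{0.55K}$ elements. Hence some sign vector differs from each of the patterns in more than $K/8$ places.
\end{proof}

Fix $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$, $\psi=1$ on $Z_1:=(1/3,2/3)^d$, and $\psi=0$ on $Z_0:=(0,1/4)^d$. With the signs of Lemma~\ref{lem:signs}, we define
\[
\psi_k(x):=\sum_m\xi_m\psi(kx-m),\qquad\text{so that}\qquad\|\psi_k\|_{r,\infty}\le C_rk^r\quad\text{for }r\in\N_0.
\]

\begin{proposition}\label{prop:hard}
Let $0\le s\le1$ and $1\le p\le\infty$. There are $c_1,c_2>0$ such that $|\psi_k-R(\Phi)|_{s,p}\ge c_2k^s$ for all $k\in\N$ and all networks with $M(\Phi)\le c_1k^{d/2}$.
\end{proposition}

\begin{proof}
Let $u:=R(\Phi)$, $e:=\psi_k-u$, and $e_m(z):=e((m+z)/k)$. For $z_1\in Z_1$ and $z_0\in Z_0$, the function $m\mapsto u((m+z_1)/k)-u((m+z_0)/k)$ is realized with at most $CM(\Phi)$ weights. The corresponding difference of $\psi_k$ equals $\xi_m$. If $c_1$ is small, then Lemma~\ref{lem:signs} shows that $|e_m(z_1)-e_m(z_0)|\ge1$ for at least $k^d/8$ indices. Integrating over $z_0$ and $z_1$, we obtain
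\[
\frac{|Z_0||Z_1|}8\le k^{-d}\sum_m\int_\Omega\int_\Omega|e_m(z_1)-e_m(z_0)|\,dz_0\,dz_1\le C\Big(k^{-d}\sum_m|e_m|_{s,p}^p\Big)^{1/p}\le Ck^{-s}|e|_{s,p}.
\]
The second step uses H\"older's inequality, together with the triangle inequality if $s=0$ and Poincar\'e's inequality if $s=1$. The third step is a change of variables on the disjoint cubes $(m+\Omega)/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For large $K$, Theorem~\ref{thm:siegel} gives one architecture with $CK$ weights and $L^p$-error $CK^{-2n/d}$. Theorem~\ref{thm:transfer} with $w=2$ turns it into an architecture with $CK$ weights and $W^{s,p}$-error $CK^{-2(n-s)/d}$. Bounded $M$ is covered by the zero network. For the lower bound, let $k:=\lceil(M/c_1)^{2/d}\rceil$ and apply Proposition~\ref{prop:hard} to $ck^{-n}\psi_k\in\F_{n,d,p}$.
\end{proof}

\begin{proof}[Proof of the last claim of Theorem~\ref{thm:curse}]
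Take the univariate function $\psi_k$ with $k=4^d$, and let $f_d(x):=\psi_k(x_1)/k$. These functions are bounded in $W^{1,\infty}$. They are tractable in $L^p$ by Theorem~\ref{thm:siegel} in dimension one. If $M(\Phi)\le c_12^d$, then Proposition~\ref{prop:hard} in dimension one applies on every line parallel to the first axis. By Fubini's theorem, $\|\partial_1(f_d-R(\Phi))\|_p\ge c_2$.
\end{proof}

\section{Interpolation between networks}\label{app:interp}

We decompose both networks into scales and merge their coefficients one by one. The following lemma describes the merging. Its norms are those of $L^q$ on a finite set with any multiple of the counting measure.

\begin{lemma}\label{lem:clip}
Let $p_0\le p_1$, $\lambda$, and $p$ be as in Theorem~\ref{thm:interp}. Let $v,v_0,v_1$ be vectors and $A_i:=\|v-v_i\|_{p_i}$. Then there is $h\ge0$ such that $\hat v:=v_1+\clip_h(v_0-v_1)$ satisfies $\|v-\hat v\|_p\le4A_0^{1-\lambda}A_1^\lambda$.
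\end{lemma}

\begin{proof}
We get $\hat v=v_1$ for $h=0$ and $\hat v=v_0$ for large $h$. This settles the cases $p_0=p_1$ and $A_0A_1=0$. In general, each entry of $\hat v$ is the projection of $v_0$ onto $[v_1-h,v_1+h]$. Therefore,
\[
|v-\hat v|\le2\min\{|v-v_0|,h\}\ \text{ where }|v-v_1|\le h,\qquad|v-\hat v|\le2|v-v_1|\ \text{ elsewhere}.
\]
For $p_0<p_1<\infty$, this gives $\|v-\hat v\|_p^p\le2^p\big(h^{p-p_0}A_0^{p_0}+h^{p-p_1}A_1^{p_1}\big)$. If $h^{p_1-p_0}=A_1^{p_1}/A_0^{p_0}$, then both terms in the bracket equal $(A_0^{1-\lambda}A_1^\lambda)^p$. For $p_0<p_1=\infty$, take $h=A_1$; then only the first term occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
By symmetry, we may assume that $p_0\le p_1$. Let $u_i:=R(\Phi_i)$. A superscript $\nu\in\{0,\dots,J\}$ marks the objects of Appendix~\ref{app:Q} for $N=2^\nu$, all with the same $y$.

\textbf{Step 1 (Decomposition into scales):} For $\nu\ge1$, consider the tuples $V=(j,j',m,m')$ for which $U^\nu_{j,m}$ and $U^{\nu-1}_{j',m'}$ intersect. Let $\phi_V$ equal $\phi^\nu_j\phi^{\nu-1}_{j'}$ on this intersection and zero elsewhere. For a vector $v=(v_{V,\gamma})_{V,\,\gamma\in\mathcal I}$, we set
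\[
\Sigma^\nu v(x):=\sum_{V,\gamma}v_{V,\gamma}\,\phi_V(x)\,(2^\nu x-m)^\gamma,\qquad\|v\|_{(q)}:=2^{-\nu d/q}\|v\|_{\ell^q}.
\]
At most $(d+1)^2$ of the functions $\phi_V$ are nonzero at any point. Each is $C2^\nu$-Lipschitz and is supported on a set of measure at most $C2^{-\nu d}$. This gives
\begin{equation}\label{eq:synth}
\|\Sigma^\nu v\|_{s,p}\le C2^{\nu s}\|v\|_{(p)}
\end{equation}
for $s=0,1$, and then for $0<s<1$ by Lemma~\ref{lem:interp}. Define the vector $\Delta^\nu g$ by
\[
P^\nu_mg(x)-P^{\nu-1}_{m'}g(x)=\sum_{\gamma\in\mathcal I}(\Delta^\nu g)_{V,\gamma}\,(2^\nu x-m)^\gamma .
\]
Since $(\phi_j^\nu)_j$ and $(\phi_{j'}^{\nu-1})_{j'}$ are partitions of unity, we have $Q^\nu g-Q^{\nu-1}g=\Sigma^\nu\Delta^\nu g$.

By \eqref{eq:box}, the \emph{type} $e:=m-2m'$ of $V$ belongs to $\{-1,0,1,2\}^d$. We have $2^{\nu-1}x-m'=(2^\nu x-m+e)/2$. Hence, by \eqref{eq:P}, $(\Delta^\nu g)_{V,\gamma}$ is a linear combination of the values $g(x^\nu_{m,\kappa})$ and $g(x^{\nu-1}_{m',\kappa})$. Its coefficients are bounded and depend on $V$ only through its type. It vanishes if $g$ is a polynomial of degree less than $n$.

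\textbf{Step 2 (Size of the coefficients):} We claim that, for $r\in[0,1]\cup\{n\}$ and $1\le q\le\infty$,
\begin{equation}\label{eq:anal}
\EE\|\Delta^\nu g\|_{(q)}\le C2^{-\nu r}\|g\|_{r,q}.
\end{equation}
Let $\hat V\subset\Omega$ be the smallest box containing $U^\nu_{j,m}\cup U^{\nu-1}_{j',m'}$. These boxes have sides comparable to $2^{-\nu}$ and bounded overlap. There are polynomials $\pi_V$ of degree less than $n$ with
\[
\|g-\pi_V\|_{L^q(\hat V)}\le C2^{-\nu r}|g|_{r,q,\hat V}.
\]
For integer $r$, this is Lemma~\ref{lem:BH}. For $0<r<1$, take the mean of $g$ on $\hat V$ and use Jensen's inequality. We may replace $g$ by $g-\pi_V$ in $(\Delta^\nu g)_{V,\gamma}$, so that \eqref{eq:density} gives
\[
2^{-\nu d}\,\EE|(\Delta^\nu g)_{V,\gamma}|^q\le C2^{-\nu rq}|g|_{r,q,\hat V}^q
\]
for $q<\infty$. Summation and Jensen's inequality prove \eqref{eq:anal}. For $q=\infty$, the corresponding bound holds almost surely.

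\textbf{Step 3 (Merging):} Let $A_i^\nu:=\|\Delta^\nu(f-u_i)\|_{(p_i)}$, and note that $\|u_i\|_1\le2$. By \eqref{eq:anal}, Proposition~\ref{prop:Q}, and Markov's inequality, we can fix $y$ such that, for $i=0,1$,
\begin{equation}\label{eq:goody2}
\sum_{\nu=1}^J2^{\nu s_i}A_i^\nu\le CJ\eps_i,\qquad\|f-Q^Jf\|_{1,\infty}\le C2^{-J},\qquad\max_{\nu,m,\kappa}|u_i(x^\nu_{m,\kappa})|\le C2^{Jd}.
\end{equation}
Apply Lemma~\ref{lem:clip} to $v=\Delta^\nu f$ and $v_i=\Delta^\nu u_i$. This gives thresholds $h_\nu$ and vectors $\hat v^\nu$. Let $F:=Q^0f+\sum_{\nu=1}^J\Sigma^\nu\hat v^\nu$. By \eqref{eq:synth}, \eqref{eq:goody2}, and H\"older's inequality,
\[
\|f-F\|_{s,p}\le C2^{-J}+C\sum_{\nu=1}^J\big(2^{\nu s_0}A_0^\nu\big)^{1-\lambda}\big(2^{\nu s_1}A_1^\nu\big)^{\lambda}\le CJ\eps .
\]

\textbf{Step 4 (Realization by a network):} Fix $\nu,j,j',\gamma$ and a type $e$. Let $\tilde m:=\tilde m^\nu_j$ and $\tilde m':=\tilde m^{\nu-1}_{j'}$ be the maps from the proof of Proposition~\ref{prop:three}. As there, we evaluate $u_i$ at the nodes with $\tilde m(x)$ and $\tilde m'(x)$ in place of $m$ and $m'$. From these values we form the linear combination $z_i(x)$ of Step~1 that belongs to $e$ and $\gamma$. Then $\Sigma^\nu\hat v^\nu$ is the sum over $j,j',\gamma,e$ of the products
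\[
\phi^\nu_j\cdot\phi^{\nu-1}_{j'}\cdot\varrho\big(1-\|\tilde m-2\tilde m'-e\|_{\ell^1}\big)\cdot\big(z_1+\clip_{h_\nu}(z_0-z_1)\big)\cdot(2^\nu x-\tilde m)^\gamma .
\]
Split the monomial into its linear factors. Every factor is then realized exactly with at most $C(M(\Phi_0)+M(\Phi_1)+J)$ weights.

The product vanishes outside $G:=G^\nu_j\cap G^{\nu-1}_{j'}$. On $G$, the third and fourth factors are locally constant. The third one is the indicator of the type $e$, and the fourth one is bounded by $C2^{Jd}$. After normalizing the factors, Lemma~\ref{lem:mult}(ii) with $w=2$ and $k=(d+2)J$ approximates the product with $W^{1,\infty}$-error $C2^{-J}$. The same lemma, with $G=\Omega$, handles $Q^0f$, which is a polynomial with bounded coefficients. There are at most $CJ$ products in total, and $2^{-J}\le\eps$. The sum of these networks is the required network $\Psi$.
\end{proof}

\section{Classification of rate functions}\label{app:class}

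We first show that lowering the order of the norm improves the rate.

\begin{lemma}\label{lem:gain}
Let $0\le s<s'\le1$ and $1\le p,q\le\infty$, and assume that $\zeta:=s'-s$ is larger than $\omega:=d\max\{0,1/q-1/p\}$. Then for every $\alpha<2\zeta/d$ there is a constant $C$ such that $E_M(g)_{s,p}\le CM^{-\alpha}\|g\|_{s',q}$ for all $g\in W^{s',q}(\Omega)$ and $M\in\N$.
\end{lemma}

\begin{proof}
Let $\|g\|_{s',q}\le1$ and let $M$ be large. Extend $g$ to $\R^d$ by reflection and a cut-off. Its Littlewood--Paley decomposition $g=\sum_{\nu\ge0}g_\nu$ consists of functions with frequencies at most $C2^\nu$ and $L^q$ norm at most $C2^{-\nu s'}$. The inequalities of Bernstein and Nikolskii (see \cite{Tr}) and Lemma~\ref{lem:interp} give, for every $r\in\N_{\ge2}$,
\[
\|g_\nu\|_{\zeta,q}\le C2^{-\nu s},\qquad\|g_\nu\|_{r,p}\le C_r2^{\nu(r-s)},\qquad\|g_\nu\|_{s,p}\le C2^{-\nu(\zeta-\omega)}.
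\]
By the first bound and Theorem~\ref{thm:siegel}, a network with $CM$ weights approximates $g_\nu$ with $L^p$-error $C2^{-\nu s}M^{-2\zeta/d}$. By the second bound, Theorem~\ref{thm:transfer} applies to a constant multiple of $2^{-\nu(r-s)}g_\nu$, with smoothness $r$ and $\eps=2^{-\nu r}M^{-2\zeta/d}$. We obtain a network with $C_r(M+\nu)$ weights that approximates $g_\nu$ with $W^{s,p}$-error at most
\[
C_r2^{\nu(r-s)}\eps^{1-s/r}=C_rM^{-(1-s/r)2\zeta/d}.
\]
We add these networks for $\nu\le C\log M$. By the third bound, the remaining $g_\nu$ contribute at most $CM^{-2\zeta/d}$. Choosing $r$ large proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}, necessity]
Let $f\in W^{n,\infty}(\Omega)$, and write $A(s,t):=\alpha_f(s,1/t)$ for $(s,t)$ in the square $[0,1]^2$. Put $A(n,t):=0$ for $0\le t\le1$.

\textbf{Step 1 (Two inequalities):} Multiplying $f$ by a small positive constant does not change its rates. Theorem~\ref{thm:interp} therefore shows that
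\begin{equation}\label{eq:concave}
A\big((1-\lambda)z_0+\lambda z_1\big)\ge(1-\lambda)A(z_0)+\lambda A(z_1),\qquad0<\lambda<1,
\end{equation}
whenever $A(z_0)$ and $A(z_1)$ are defined and the convex combination lies in the square. Applying Lemma~\ref{lem:gain} to the residuals $f-R(\Phi)$ gives, on the square,
\begin{equation}\label{eq:gain}
A(s,t)\ge A(s',t')+\frac{2(s'-s)}d\qquad\text{if }s'-s>d\max\{0,t'-t\}.
\end{equation}

\textbf{Step 2 (Supporting planes):} If $A$ is infinite somewhere, then by \eqref{eq:concave} it is infinite on the interior of the square, and we set $\mathcal T:=\varnothing$. Otherwise, $A$ is finite and concave on the square. We then let $\mathcal T$ consist of all $(a,b,c)$ for which $\Lambda(s,t):=a-bs+ct$ dominates $A$ on the square and equals $A$ at some interior point $z_0$.

Let $\Lambda$ and $z_0$ be such a pair. For $z_1=(n,0)$ and small $\lambda$, Equation~\eqref{eq:concave} yields $(1-\lambda)\Lambda(z_0)+\lambda\Lambda(z_1)\ge(1-\lambda)\Lambda(z_0)$. Thus $a\ge nb$. Comparing $z_0$ with $z_0-(\zeta,\omega)$ in \eqref{eq:gain} gives
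\[
b\zeta-c\omega\ge2\zeta/d
\]
for all small $\zeta>0$ and all $\omega<\zeta/d$ of small modulus. Fixing $\omega<0$ and letting $\zeta\downarrow0$ shows that $c\ge0$. Letting $\omega\uparrow\zeta/d$ shows that $c\le db-2$. Hence $\mathcal T\subset\mathcal K$.

\textbf{Step 3 (The boundary):} Let $\tilde A$ be the infimum of the planes given by $\mathcal T$. In both cases of Step~2, we have $A\le\tilde A$ on the square, with equality in the interior. Let $z=(s,t)$ with $s<1$, and choose an interior point $z'=(s',t')$ with $s'-s>d|t'-t|$. The points $z_\lambda:=(1-\lambda)z+\lambda z'$ are interior. By \eqref{eq:gain}, and since the planes are nonnegative on the square,
\[
A(z)\ge A(z_\lambda)=\tilde A(z_\lambda)\ge(1-\lambda)\tilde A(z).
\]
Letting $\lambda\downarrow0$, we get $A=\tilde A$ for $s<1$. Finally, \eqref{eq:concave} with $z_0=(1-\zeta,t)$ and $z_1=(n,t)$ gives
\[
A(1,t)\ge\frac{n-1}{n-1+\zeta}\,\tilde A(1-\zeta,t)\ge\frac{n-1}{n-1+\zeta}\,\tilde A(1,t),
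\]
because $b>0$ on $\mathcal K$. Letting $\zeta\downarrow0$ shows that $A=\tilde A$ on the whole square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}, sufficiency]
For $\mathcal T=\varnothing$, take $f=0$. Otherwise, choose a sequence $(a_i,b_i,c_i)_{i\in\N}$ in $\mathcal T$ in which every element of a countable dense subset of $\mathcal T$ occurs infinitely often. With $\Lambda_i(s,p):=a_i-b_is+c_i/p$, we have $0<\alpha=\inf_i\Lambda_i\le\bar\alpha:=a_1+c_1$. We construct $f=\sum_if_i$, where $f_i$ depends on a number $\mu_i\ge2^{i^2}$ that is chosen in Step~2.

\textbf{Step 1 (Construction of $f_i$):} We omit the index $i$ from $a,b,c,\mu$ and set
\[
k:=\lfloor\mu^{2/d}\rfloor,\qquad\delta:=k\mu^{-b},\qquad T:=\lfloor\mu^{b-(2+c)/d}\rfloor .
\]
Since $0\le c\le db-2$, we have $T\ge1$ and $\mu^{-c/d}/4\le T\delta\le\mu^{-c/d}\le1$. Consider $\vartheta(t):=\min\{1,\tau(Tt)/(T\delta)\}$ on $[0,1]$. It maps each of $T$ disjoint open intervals of length $\delta$ affinely onto $(0,1)$ and takes only the values $0$ and $1$ elsewhere. With $S(t)=\varrho(t)-\varrho(t-1)$, let
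\[
\Theta(x):=\big(\vartheta(S(2^ix_l-1))\big)_{l=1}^d,\qquad f_i:=2^{-(n+1)i}\mu^{-a}\,\psi_k\circ\Theta .
\]
Since $\psi_k$ vanishes near $\partial\Omega$, the function $f_i$ is smooth. It consists of rescaled and reflected copies of $\psi_k$ on $T^d$ disjoint cubes of side $2^{-i}\delta$ inside $(2^{-i},2^{1-i})^d$. In particular, different $f_i$ have disjoint supports.

We have $|f_i|_{r,\infty}\le C2^{-i}\mu^{br-a}$ for $r=0,\dots,n$, and the support of $f_i$ has measure at most $\mu^{-c}$. By $a\ge nb$ and Lemma~\ref{lem:interp},
\begin{equation}\label{eq:fi}
\|f_i\|_{n,\infty}\le C2^{-i}\qquad\text{and}\qquad\|f_i\|_{s,p}\le C2^{-i}\mu_i^{-\Lambda_i(s,p)},
\end{equation}
with $C$ independent of $i$. Hence $f\in W^{n,\infty}(\Omega)$.

\textbf{Step 2 (Choice of $\mu_i$):} The map $\Theta$ is $2^i\mu^b$-Lipschitz, takes values in $\overline\Omega$, and is realized with $C\log_2(2T)$ weights. Approximate $\psi_k$ in $W^{1,\infty}$ by Theorem~\ref{thm:sharp} with smoothness $r$, and compose with $\Theta$. Since $a\ge b$, we obtain, for large $\mu$ and all $M\ge\mu$,
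\[
E_M(f_i)_{1,\infty}\le C_rk^rM^{-2(r-1)/d}\le C_rM^{2/d}(\mu/M)^{2r/d}.
\]
If $M\ge\mu^{1+1/i}$, then $\mu/M\le M^{-1/(i+1)}$. We can therefore choose first $r=r(i)$ and then $\mu_i\ge2^{i^2}$ so large that
\begin{equation}\label{eq:easy}
E_M(f_i)_{1,\infty}<M^{-\bar\alpha}\qquad\text{for all }M\ge\mu_i^{1+1/i}.
\end{equation}
This choice does not depend on $(s,p)$, which we now fix.

\textbf{Step 3 ($\alpha_f\ge\alpha$):} Given $M$, let $I:=\{i:\mu_i^{1+1/i}\le M\}$. This set has at most $\log_2M$ elements. Add the networks from \eqref{eq:easy} for $i\in I$, and bound the remaining $f_i$ by \eqref{eq:fi}. We get a network with $CM\log M$ weights and $W^{s,p}$-error at most
\[
CM^{-\bar\alpha}\log M+C\sum_{i\notin I}2^{-i}M^{-\alpha(s,p)\,i/(i+1)}.
\]
The smallest index outside $I$ tends to infinity with $M$. Hence $\alpha_f(s,p)\ge\alpha(s,p)$.

\textbf{Step 4 ($\alpha_f\le\alpha$):} We have $k^{d/2}\ge2^{-d/2}\mu_i$. Thus there is $c_*>0$, independent of $i$, such that for $M(\Phi)\le c_*\mu_i$ Proposition~\ref{prop:hard} applies, after an affine change of variables, on each of the $T^d$ cubes $U$ of Step~1. It gives
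\[
|f-R(\Phi)|_{s,p,U}\ge c_2\,2^{-(n+1)i}\mu^{-a}k^s(2^{-i}\delta)^{d/p-s}.
\]
We sum the $p$-th powers over these cubes and use $k/\delta=\mu^b$ and $T\delta\ge\mu^{-c/d}/4$. This yields
\[
E_{\lfloor c_*\mu_i\rfloor}(f)_{s,p}\ge c_2\,4^{-d}\,2^{-(n+1+d)i}\,\mu_i^{-\Lambda_i(s,p)}\ge c_2\,4^{-d}\mu_i^{-\Lambda_i(s,p)-(n+1+d)/i}.
\]
Every triple $(a,b,c)$ of the dense subset occurs for infinitely many $i$, so that $\alpha_f(s,p)\le a-bs+c/p$. Taking the infimum concludes the proof.
\end{proof}

\end{document}
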